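# Minimax Rates for $f$-Divergence Training over Finite Classes of Energy-Based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The choice of $f$-divergence matters when a generative model is misspecified, but the amount of data that each choice requires has not been determined. We study the selection of one of $2^m$ models from $N$ samples, when the data density lies in a known class of $2^k$ densities that the variational function can represent. For every $f$, we determine the minimax excess divergence, in the worst case over the two classes, up to universal constants. It is infinite if the divergence is unbounded. Otherwise, for $m\le k$, it is a first-order modulus of $f$ at $m/N$ plus a second-order modulus at $k/N$. The global solution of a smoothed $f$-EBM objective, with exact model expectations, attains it. For $m\le k\le N$, the rate is $\sqrt{m/N}+k/N$ for Jensen–Shannon and $\sqrt{k/N}$ for squared Hellinger. For Jensen–Shannon, the unmodified objective attains even the optimal constant when $m\to\infty$ and $\sqrt{mN}\ll k\ll N$. Distillation from a teacher fitted in the convex hull of the known class, without reference to the models, achieves only $\sqrt{k/N}$.

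## 1. Introduction

Generative models rarely contain the distribution they are trained on, so the training objective decides which approximation is learned. Adversarial methods let the user choose this objective from the family of $f$-divergences (Goodfellow et al., 2014; Nowozin et al., 2016). Yu et al. (2020) extended this choice to energy-based models (EBMs). In their framework, $f$-EBM, the optimal variational function is the log-density of the data plus a constant, whatever the model. A single rich network can therefore serve as the critic of an entire family of smaller models.

The framework treats all divergences alike at the population level. With finite data, three questions arise. Which divergences can be minimized, and at what sample size? How much does a large variational function cost? And if that function can represent the data density, why not fit it directly and distill it into the model?

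In this paper, we answer these questions in the worst case over finite classes, such as networks with weights of fixed precision. Suppose that the model has $m$ bits, and that the data density belongs to a class with $k\ge m$ bits. We obtain the following results.

- For every bounded divergence, the minimax excess risk is $\Omega_1(m/N)+\Omega_2(k/N)$, up to constants independent of $f$. Here $\Omega_1$ and $\Omega_2$ are explicit moduli of $f$. For unbounded divergences it is infinite (Theorem 2).
- The global solution of a smoothed $f$-EBM objective attains this rate, given exact model expectations. The guarantee extends to variational functions that only approximate the data density (Theorem 1).
- If, in addition, $tf''(t)$ is bounded, no smoothing is needed. When $1\ll m\ll k\ll N$ and the second term dominates, the original objective is minimax including the constant (Theorem 3).
- Distillation from any mixture of candidate densities, fitted without reference to the models, costs $\Omega_1(k/N)$ (Theorem 4).
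- Even with bounded density ratios, KL is the only divergence that can be minimized uniformly without limiting the complexity of the data density (Theorem 5).

For example, Jensen–Shannon (JS) and squared Hellinger agree up to constant factors as divergences. Yet a small excess $\delta$ takes order $m/\delta^2+k/\delta$ samples for the first and $k/\delta^2$ for the second.

## 2. Preliminaries

### 2.1 The $f$-Divergence Family

Let $f$ be convex and non-affine on $(0,\infty)$ with $f(1)=0$, and let $D_f(p\|q)=\mathbb E_q f(p/q)$. We call the divergence *bounded* if both $f(0)=\lim_{t\downarrow0}f(t)$ and $f'(\infty)=\lim_{t\to\infty}f(t)/t$ are finite.

Adding a multiple of $t-1$ to $f$ does not change $D_f$. **In the bounded case we normalize $f'(\infty)=0$.** Then $f$ is nonincreasing, and convexity gives
$$0\le f(t)-f(r)\le f(0)(1+r)\qquad(0\le t\le r).\tag{1}$$

Logarithms are natural. Write $\Lambda(t)=t\log t$ and $\mathrm{kl}(t,r)=t\log(t/r)-t+r$. The letter $\xi$ denotes a nonnegative random variable with finitely many values and positive mean. Set
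$$\mathrm{Gap}(\xi)=\mathbb Ef(\xi)-f(\mathbb E\xi),\qquad \mathrm{Ent}(\xi)=\mathbb E\Lambda(\xi)-\Lambda(\mathbb E\xi)=\mathbb E\,\mathrm{kl}(\xi,\mathbb E\xi).$$

**Definition 1 (Moduli).** For a bounded divergence and $a>0$,
$$\Omega_1(a)=\sup_{0\le t<r}\frac{f(t)-f(r)}{1+r+(r-t)^2/(ar)},\qquad 
\Omega_2(a)=\sup_{\xi}\frac{\mathrm{Gap}(\xi)}{1+\mathbb E\xi+\mathrm{Ent}(\xi)/a}.$$

The first modulus measures how much $D_f$ can change under a perturbation of $p$ that carries information $a$. The second measures the change caused by perturbations that average to zero.

### 2.2 Energy-Based Models and the $f$-EBM Objective

A real-valued energy $E$ defines the density $q_E=e^{-E}/Z_E$. Let $\mathcal E$ be a finite class of energies, $\mathcal H$ a finite class of real-valued variational functions, and $x_1,\dots,x_N$ independent samples from a positive density $p$.

For a differentiable convex function $g$, the empirical objective of Yu et al. (2020) is
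$$\widehat L_g(E,H)=\frac1N\sum_{i=1}^N g'(r(x_i))-\mathbb E_{q_E}\big[r\,g'(r)-g(r)\big],\qquad r=e^{H+E}.\tag{2}$$
We study its global solution
$$\hat q=q_{\hat E},\qquad \hat E\in\arg\min_{E\in\mathcal E}\max_{H\in\mathcal H}\widehat L_g(E,H).\tag{3}$$
The original method takes $g=f$. Model expectations are exact, which corresponds to an unlimited supply of model samples.

We measure the approximation error of $\mathcal H$ by
$$\varepsilon=\min_{(H_E)}\int\max_{E\in\mathcal E}\mathrm{kl}\big(p,\,e^{H_E}/Z_E\big),\tag{4}$$
where one $H_E\in\mathcal H$ is chosen for each $E$.

One good density and an adjustable bias make $\varepsilon$ small. Suppose that $|H_E-\log h-\log Z_E|\le\gamma\le1$ for a single density $h$. The identity $\mathrm{kl}(p,he^c)=\mathrm{kl}(p,h)+h(e^c-1-c)+c(h-p)$ and Pinsker's inequality then give $\varepsilon\le2\,\mathrm{KL}(p\|h)+2\gamma^2$.

### 2.3 Minimax Excess Divergence

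For positive integers $N,m,k$, define
$$R_f(N,m,k)=\sup_{\mathcal P,\mathcal Q}\ \inf_{\hat q}\ \max_{p\in\mathcal P}\Big\{\mathbb E\,D_f(p\|\hat q)-\min_{q\in\mathcal Q}D_f(p\|q)\Big\}.$$
The supremum is over classes of positive distributions on a finite set of any size, with $|\mathcal P|\le2^k$ and $|\mathcal Q|\le2^m$. The infimum is over randomized learners that know both classes, see $N$ samples from $p$, and return a member of $\mathcal Q$. We do not assume that $p\in\mathcal Q$.

In this setting, (3) is applied with $\mathcal E=\{-\log q:q\in\mathcal Q\}$ and $\mathcal H=\{\log h:h\in\mathcal P\}$, so that $\varepsilon=0$. Our upper bounds also hold on general sample spaces.

## 3. Method

### 3.1 Challenges of Training with Finite Data

#### 3.1.1 Challenges of the Primal Form

One can estimate $p$ and insert the estimate into $D_f$. The estimation error then enters at first order, so the learner pays for all $k$ bits even when it compares only two models. Theorem 4 makes this precise.

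#### 3.1.2 Challenges of the Dual Form

The objective (2) is stationary at the correct density ratio, which suggests a second-order dependence on $\mathcal H$. Uniform deviation bounds lose this gain. Moreover, the original objective can fail when $f$ is too curved near zero.

**Example 1.** Take the squared Hellinger generator $f(t)=2-2\sqrt t$. Let $p$ be uniform on $9N^2$ points, and let the models be $p$ and all $q_x=(p+\delta_x)/2$. Give the variational function the true log-density and a free bias. Maximizing (2) over the bias yields
$$2-2\Big(\frac1N\sum_i\sqrt{q(x_i)/p(x_i)}\cdot\sum_x\sqrt{p(x)q(x)}\Big)^{1/2}.$$
This is zero at $q=p$. At $q=q_{x_1}$ the product in parentheses is at least $3/2$, so the value is negative. Hence (3) selects some $q_x$, whose divergence is at least $\mathrm{TV}(p,q_x)^2>1/6$. This happens although $m=O(\log N)$.

### 3.2 Smoothed $f$-EBM

We control the curvature of $f$ by that of the KL generator.

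**Definition 2.** A function $g$ is *$M$-smooth* if both $g$ and $M\Lambda-g$ are convex on $(0,\infty)$.

Such a function is continuously differentiable. For twice differentiable $g$, the condition reads $0\le tg''(t)\le M$. Define
$$g_M(t)=\sup_{\xi:\ \mathbb E\xi=t}\big\{\mathbb Ef(\xi)-M\,\mathrm{Ent}(\xi)\big\}.\tag{5}$$

**Lemma 1.** Let $D_f$ be bounded, $a>0$ and $M=\Omega_2(a)/a$. Then $g_M$ is $M$-smooth, and $0\le g_M(t)-f(t)\le\Omega_2(a)(1+t)$.

*Proof.* See Appendix A.

For squared Hellinger, $g_M(t)=2-2Mt+Mt\log(M^2t)$ when $t\le M^{-2}$, and $g_M=f$ elsewhere.

> **Algorithm 1: Smoothed $f$-EBM**
>
> 1. **Input:** $N$ samples, classes $\mathcal E$ and $\mathcal H$ with $|\mathcal H|\le2^k$, and a bound $\bar\varepsilon\ge\varepsilon$.
> 2. Set $a=k/N+\bar\varepsilon$ and $M=\Omega_2(a)/a$.
> 3. Form $g_M$ by (5).
> 4. **Output:** a solution of (3) with $g=g_M$.

**Theorem 1 (Oracle inequality).** Let $D_f$ be bounded, $|\mathcal E|\le2^m$, and $\mathrm{opt}=\min_{E\in\mathcal E}D_f(p\|q_E)$. Suppose that $g$ is $M$-smooth with $M>0$, and that $0\le g(t)-f(t)\le\eta(1+t)$. Then every solution of (3) satisfies
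$$\mathbb E\,D_f(p\|\hat q)-\mathrm{opt}\le5\,\Omega_1(m/N)+4\eta+M\Big(\frac{\log|\mathcal H|+2m}{N}+6\varepsilon\Big).\tag{6}$$
In particular, if $m\le k$, the expected excess divergence of Algorithm 1 is at most
$$5\,\Omega_1(m/N)+10\,\Omega_2(k/N+\bar\varepsilon).$$

*Proof.* See Appendix B.

No bound on the energies, the variational functions or the density ratios is assumed. For JS, the first term also shrinks when the model fits well.

**Corollary 1.** For JS, with $|\mathcal E|\le2^m$ and $|\mathcal H|\le2^k$, every solution of (3) with $g=f$ satisfies
$$\mathbb E\,\mathrm{JS}(p\|\hat q)-\mathrm{opt}\le4\sqrt{\frac{\mathrm{opt}\cdot m}{N}}+\frac{k+5m}{N}+6\varepsilon.$$

*Proof.* See Appendix B.

## 4. Theoretical Analysis

We now show that these rates cannot be improved in the worst case. In Theorems 2 and 4, $\asymp$ hides universal constants that do not depend on $f$. All proofs are in Appendices C–G.

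**Theorem 2 (Minimax rate).** If $D_f$ is unbounded, then $R_f(N,m,k)=\infty$ for all $N,m,k\ge1$. If $D_f$ is bounded, then
$$R_f(N,m,k)\asymp\Omega_1\Big(\frac{\min(m,k)}N\Big)+\Omega_2\Big(\frac kN\Big).$$
Algorithm 1 attains this rate whenever $m\le k$.

The proof also shows that the dependence on approximation error is necessary. A learner told only that $\mathrm{KL}(p\|h)\le\varepsilon$ for a given $h$ has worst-case excess at least $\Omega_2(\varepsilon)/64$, for every $N$.

For smooth generators we can identify the constant.

**Theorem 3 (Exact optimality of $f$-EBM).** Let $D_f$ be bounded, and suppose that $f$ is $M$-smooth for some $M$. Let $M_f$ be the least such $M$. If $m\to\infty$, $m=o(k)$, $k=o(N)$ and $\Omega_1(m/N)=o(k/N)$, then
$$R_f(N,m,k)=(1+o(1))\,M_f\,\frac{k\log2}{N}.$$
The estimator (3) with $g=f$ attains this value.

Next we compare with distillation. A *teacher rule* maps the sample to a density $\hat p$ in the convex hull of $\mathcal P$, without access to $\mathcal Q$. This covers maximum likelihood, Bayesian averaging and mixture ensembles. The student is a minimizer of $D_f(\hat p\|q)$ over $\mathcal Q$. Let
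$$R_f^{\rm dist}(N,m,k)=\sup_{\mathcal P}\ \inf_{\text{teacher rule}}\ \sup_{\mathcal Q,\ p\in\mathcal P}\ \big(\text{expected excess divergence of the student}\big),$$
with the same size limits as before.

**Theorem 4 (Distillation).** For every bounded $D_f$ and all $N,m,k\ge1$,
$$R_f^{\rm dist}(N,m,k)\asymp\Omega_1(k/N).$$

Finally, Yu et al. (2020) observed that KL seemed to be the only $f$-divergence whose gradient can be estimated without a density ratio. The next theorem is a statistical counterpart that covers all learners. Let $R_f^A$ denote $R_f$ restricted to instances in which every ratio between two members of $\mathcal P\cup\mathcal Q$ is at most $A$.

**Theorem 5 (Uniqueness of KL).** For KL, $R_f^A(N,m,k)\le(\log A)\sqrt{2m/N}$ for every $k$. If $D_f$ is not a multiple of KL, there are $A<\infty$ and $c>0$, depending only on $f$, such that
$$R_f^A(N,1,k)\ge c\min(1,k/N)\qquad\text{for all }N\ge1,\ k\ge32.$$

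## 5. Related Work

Variational estimation of $f$-divergences was developed by Nguyen et al. (2010). Liese and Vajda (2006) and Broniatowski and Keziou (2009) parametrized the dual variable by a ratio of two densities. Yu et al. (2020) gave the unnormalized version that we analyze.

Biau et al. (2020) and Shen et al. (2022) study misspecified GANs with fixed parametric classes. Arora et al. (2017) and Birrell (2024) give uniform deviation bounds governed by the complexity of the discriminator. The closest upper bound is the JS oracle inequality of Puchkin et al. (2024). It treats continuous parameter classes and finitely many model samples, and its square-root term contains the dimensions of both networks. In our setting, Corollary 1 removes the discriminator from that term.

Second-order dependence on a nuisance function is a known principle in functional estimation (Birgé and Massart, 1995) and orthogonal learning (Foster and Syrgkanis, 2023). It has been applied to adversarial estimation (Kaji et al., 2023) and to classifier distillation (Dao et al., 2021). Balakrishnan et al. (2023) prove that first-order corrections are optimal for several smooth functionals when only a pilot estimate is available. Theorem 2 determines how much of this gain survives for each convex $f$, without smoothness or overlap assumptions.

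With no assumption on $p$, one seeks multiplicative approximations instead. Bousquet et al. (2019) determine the optimal factors for total variation, and Modak et al. (2025) give a lower bound for squared Hellinger. We measure the cost of achieving factor one.

Our tools include relative smoothness (Bauschke et al., 2017), exponential-moment bounds for likelihood estimators (Zhang, 2006), the truncation argument for soft covering (Han and Verdú, 1993), and the lemmas of Assouad and Fano (Tsybakov, 2009). Expressing minimax rates through moduli follows Donoho and Liu (1991).

## 6. Examples

The table gives orders of magnitude for $a\le1$ and $m\le k\le N$. Constants may depend on $\alpha$.

| Divergence | $\Omega_1(a)$ | $\Omega_2(a)$ | Minimax rate | Distillation |
|---|---|---|---|---|
| Jensen–Shannon | $\sqrt a$ | $a$ | $\sqrt{m/N}+k/N$ | $\sqrt{k/N}$ |
| $\alpha$-divergence, $\frac12<\alpha<1$ | $\sqrt a$ | $a^\alpha$ | $\sqrt{m/N}+(k/N)^\alpha$ | $\sqrt{k/N}$ |
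| Squared Hellinger, total variation | $\sqrt a$ | $\sqrt a$ | $\sqrt{k/N}$ | $\sqrt{k/N}$ |
| $\alpha$-divergence, $0<\alpha<\frac12$ | $a^\alpha$ | $a^\alpha$ | $(k/N)^\alpha$ | $(k/N)^\alpha$ |

**$\alpha$-divergences.** Up to scale, $f(t)=1-t^\alpha$, and $\alpha=1/2$ is squared Hellinger. With $\delta=1-t/r$, we have $\alpha\delta r^\alpha\le f(t)-f(r)\le\delta r^\alpha$. Hence
$$\Omega_1(a)\asymp\sup_{r>0,\ 0<\delta\le1}\frac{\delta r^\alpha}{1+r+r\delta^2/a}.$$
For $r\le a$ the ratio is at most $a^\alpha$. For $r>a$, the AM–GM inequality bounds it by $\sqrt a\,r^\alpha/\sqrt{r(1+r)}\le a^{\min(\alpha,1/2)}$. The choices $(r,\delta)=(a,1)$ and $(1,\sqrt a)$ attain these orders.

For $\Omega_2$, put $t=\mathbb E\xi$. The ratio $(1-\alpha+\alpha y-y^\alpha)/\mathrm{kl}(y,1)$ is bounded over $y\ge0$, so
$$\mathrm{Gap}(\xi)\le\min\{t^\alpha,\ C_\alpha t^{\alpha-1}\mathrm{Ent}(\xi)\}.$$
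Splitting at $t=a$ gives $\Omega_2(a)\lesssim a^\alpha$. A uniform $\xi$ on $\{0,2a\}$ gives the reverse bound.

**Jensen–Shannon.** Here $f'(t)=-\frac12\log(1+1/t)$ and $tf''(t)=1/(2+2t)$, so $M_f=1/2$. Thus $a\,\Omega_2(1)\le\Omega_2(a)\le a/2$. Since $|f'(t)|\le1/(2\sqrt t)$, the Hellinger calculation gives $\Omega_1(a)\lesssim\sqrt a$. The choice $r=1$, $t=1-\sqrt a$ matches it. When $m\to\infty$ and $\sqrt{mN}\ll k\ll N$, Theorem 3 gives $R_f\sim k\log2/(2N)$.

**Total variation.** Here $f(t)=(1-t)_+$ is 1-Lipschitz, so $\Omega_1(a)\le\sqrt a/2$. A uniform $\xi$ on $\{1\pm\sqrt a\}$ gives $\Omega_2(a)\ge\sqrt a/6$. The inequality $\Omega_2\le2\Omega_1$ from Appendix A supplies the other two bounds.

## 7. Discussion and Future Work

Over worst-case finite classes, two moduli of $f$ determine the statistical cost of training with a bounded $f$-divergence. For $m\le k$, the model pays the first-order modulus and the variational function pays the second-order one. When the moduli differ, adversarial training can be polynomially more accurate than distillation.

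These results concern global solutions and exact model expectations. They do not address optimization or MCMC error. The lower bounds use specially constructed classes, and a particular architecture may admit faster rates. Characterizing the rate for each fixed pair of classes remains open.

## References

- Arora, S., Ge, R., Liang, Y., Ma, T., Zhang, Y. Generalization and equilibrium in generative adversarial nets. *ICML*, 2017.
- Balakrishnan, S., Kennedy, E., Wasserman, L. The fundamental limits of structure-agnostic functional estimation. Preprint, 2023.
- Bauschke, H., Bolte, J., Teboulle, M. A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.*, 2017.
- Biau, G., Cadre, B., Sangnier, M., Tanielian, U. Some theoretical properties of GANs. *Ann. Statist.*, 2020.
- Birgé, L., Massart, P. Estimation of integral functionals of a density. *Ann. Statist.*, 1995.
- Birrell, J. Statistical error bounds for GANs with nonlinear objective functionals. arXiv:2406.16834, 2024.
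- Bousquet, O., Kane, D., Moran, S. The optimal approximation factor in density estimation. *COLT*, 2019.
- Broniatowski, M., Keziou, A. Parametric estimation and tests through divergences and the duality technique. *J. Multivariate Anal.*, 2009.
- Dao, T., Kamath, G., Syrgkanis, V., Mackey, L. Knowledge distillation as semiparametric inference. *ICLR*, 2021.
- Donoho, D., Liu, R. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
- Endres, D., Schindelin, J. A new metric for probability distributions. *IEEE Trans. Inf. Theory*, 2003.
- Foster, D., Syrgkanis, V. Orthogonal statistical learning. *Ann. Statist.*, 2023.
- Goodfellow, I., et al. Generative adversarial nets. *NeurIPS*, 2014.
- Han, T. S., Verdú, S. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- Kaji, T., Manresa, E., Pouliot, G. An adversarial approach to structural estimation. *Econometrica*, 2023.
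- Liese, F., Vajda, I. On divergences and informations in statistics and information theory. *IEEE Trans. Inf. Theory*, 2006.
- Modak, E., Balakrishnan, S., Suresh, A. T. On robust hypothesis testing with respect to the Hellinger distance. arXiv:2510.16750, 2025.
- Nguyen, X., Wainwright, M., Jordan, M. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 2010.
- Nowozin, S., Cseke, B., Tomioka, R. $f$-GAN: Training generative neural samplers using variational divergence minimization. *NeurIPS*, 2016.
- Puchkin, N., Samsonov, S., Belomestny, D., Moulines, E., Naumov, A. Rates of convergence for density estimation with generative adversarial networks. *JMLR*, 2024.
- Shen, X., Chen, K., Zhang, T. Asymptotic statistical analysis of $f$-divergence GAN. arXiv:2209.06853, 2022.
- Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.
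- Yu, L., Song, Y., Song, J., Ermon, S. Training deep energy-based models with $f$-divergence minimization. *ICML*, 2020.
- Zhang, T. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.

## A. Properties of the Moduli and Proof of Lemma 1

By (1), and because $f$ is not affine, $0<\Omega_i(a)\le f(0)$. Both moduli are nondecreasing, and $\Omega_i(\lambda a)\le\lambda\,\Omega_i(a)$ for $\lambda\ge1$.

Taylor's theorem gives $(r-t)^2/\max(r,t)\le2\,\mathrm{kl}(r,t)$. Therefore
$$|f(r)-f(t)|\le\Omega_1(a)\big(1+r+t+2\,\mathrm{kl}(r,t)/a\big).\tag{7}$$
The same bound holds with $4(\sqrt r-\sqrt t)^2$ in place of $2\,\mathrm{kl}(r,t)$. Averaging (7) with $r=\xi$ and $t=\mathbb E\xi$ gives $\Omega_2\le2\Omega_1$.

**Proof of Lemma 1.** A constant $\xi$ shows that $g_M\ge f$. The upper bound follows from $\mathrm{Gap}(\xi)\le\Omega_2(a)(1+\mathbb E\xi)+M\,\mathrm{Ent}(\xi)$.

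Let $\varphi=f-M\Lambda$. By (5), $g_M=M\Lambda+\bar\varphi$, where $\bar\varphi$ is the least concave majorant of $\varphi$ on $[0,\infty)$. Thus $M\Lambda-g_M$ is convex, and $g_M$ is continuous on $(0,\infty)$.

It remains to show that $g_M$ is convex. We claim that it has a local supporting line at every $t>0$.

- If $g_M(t)=f(t)$, a supporting line of $f$ at $t$ also supports $g_M$.
- Otherwise, on a small interval around $t$, the chord of $\bar\varphi$ lies above $\varphi$. Replacing $\bar\varphi$ by this chord gives another concave majorant. By minimality, $\bar\varphi$ is affine on the interval, so $g_M$ is convex there.

Suppose that $g_M$ exceeded one of its chords. Consider the rightmost maximizer of the difference, which is an interior point. A local supporting line of the difference must be horizontal there, so the difference is locally constant. This contradicts the choice of the point. ∎

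## B. Proof of Theorem 1 and Corollary 1

**Lemma 2.** Let $g$ be $M$-smooth and $t,r>0$. Put
$$Y=\frac{g'(r)-g'(t)}M,\qquad \beta(t,r)=g(t)-g(r)-g'(r)(t-r).$$
Then $Y$ lies between $0$ and $\log(r/t)$, and
$$Mt\,(e^Y-1-Y)\le\beta(t,r)\le M\,\mathrm{kl}(t,r).$$

*Proof.* Both $g'$ and $M\log-g'$ are nondecreasing, which locates $Y$. The upper bound is the tangent inequality for $M\Lambda-g$. For the lower bound, put $s=te^Y$. Convexity and the upper bound give
$$g(r)+g'(r)(s-r)\le g(s)\le g(t)+g'(t)(s-t)+M\,\mathrm{kl}(s,t).$$
Rearranging, $\beta(t,r)\ge MY(s-t)-M\,\mathrm{kl}(s,t)=Mt(e^Y-1-Y)$. ∎

We will use the following consequence of Jensen's inequality:
$$\mathbb E\,e^{NV_j/c}\le1\ \text{ for all } j\le J\quad\Longrightarrow\quad\mathbb E\max_{j\le J}V_j\le\frac{c\log J}N.\tag{8}$$

**Proof of Theorem 1.** We may assume that $\varepsilon<\infty$. Write $P$ for expectation under $p$, $\hat P$ for the sample average, and $b=m/N$. Let $B(r)=rg'(r)-g(r)$, which is bounded below by $-f(0)-\eta$.

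For a model $q=q_E$, put $t=p/q$ and $T_q=g'(t)$. Then
$$g'(1)-M\log_+(q/p)\le T_q\le\eta,$$
so $T_q$ is $p$-integrable. Define
$$\hat D(q)=\max_{H\in\mathcal H}\widehat L_g(E,H),\qquad S(q)=\hat PT_q-\mathbb E_qB(t)=D_g(p\|q)+(\hat P-P)T_q,$$
where $D_g(p\|q)=\mathbb E_q\,g(t)$. Thus $S(q)$ is the objective at the true ratio. We also have $D_f\le D_g\le D_f+2\eta$.

*Step 1: overfitting by the variational function.* Fix $q$ and $H$, and apply Lemma 2 pointwise with $r=e^{H+E}$. Since
$$B(r)-B(t)=\beta(t,r)+MtY\ge Mt(e^Y-1),$$
we obtain
$$\widehat L_g(E,H)-S(q)\le M\big(\hat PY-Pe^Y+1\big)\le M\big(\hat PY-\log Pe^Y\big).$$
If $Pe^Y=\infty$, the left side is $-\infty$. In either case, independence gives $\mathbb E\exp\{N(\widehat L_g-S)/M\}\le1$. By (8), for each fixed $q$,
$$\mathbb E\hat D(q)\le D_g(p\|q)+\frac{M\log|\mathcal H|}N.\tag{9}$$

*Step 2: approximation error.* Take the functions $H_E$ from (4). Set $h_E=e^{H_E}/Z_E$ and $\kappa=\max_E\mathrm{kl}(p,h_E)/p$, so that $P\kappa=\varepsilon$. Let $Y_q$ be the function $Y$ corresponding to $r=h_E/q$. Lemma 2 gives
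$$S(q)-\hat D(q)\le M(P-\hat P)Y_q+\mathbb E_q\beta(t,r)\le M(P-\hat P)Y_q+M\varepsilon.$$

Since $Y_q$ lies between $0$ and $\log(h_E/p)$, we have $e^{Y_q}-1-Y_q\le\kappa$. Let $\bar Y_q$ be $Y_q$ clipped to $[-1,1]$. The elementary inequalities
$$(|y|-1)_+\le e^y-1-y,\qquad \min(y^2,1)\le3(e^y-1-y)$$
give $|Y_q-\bar Y_q|\le\kappa$ and $P\bar Y_q^2\le3\varepsilon$. In particular, $Y_q$ is integrable.

From $e^y\le1+y+y^2$ on $[-1,1]$, we get $P\exp(P\bar Y_q-\bar Y_q)\le e^{3\varepsilon}$. By (8), $\mathbb E\max_q(P-\hat P)\bar Y_q\le b+3\varepsilon$. The remainder $Y_q-\bar Y_q$ contributes at most $(P+\hat P)\kappa$, whose expectation is $2\varepsilon$. Hence
$$\mathbb E\max_q\{S(q)-\hat D(q)\}\le M(b+6\varepsilon).\tag{10}$$

*Step 3: fluctuation at the true ratio.* Write $\omega=\Omega_1(b)$ and $c=M+2\omega/b$. By Lemma 2 and (7), for all $r>0$,
$$g'(t)(t-r)\le g(t)-g(r)+M\,\mathrm{kl}(r,t)\le\omega(1+r+t)+\eta(1+t)+c\,\mathrm{kl}(r,t).\tag{11}$$
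Let $p'$ be a density with $\log(p'/p)$ bounded. Put $r=p'/q$ and integrate against $q$:
$$PT_q-\mathbb E_{p'}T_q\le3\omega+2\eta+c\,\mathrm{KL}(p'\|p).$$

The Gibbs variational formula states that $\log Pe^W=\sup_{p'}\{\mathbb E_{p'}W-\mathrm{KL}(p'\|p)\}$. When $W$ is bounded below, truncation shows that these densities $p'$ suffice. Taking $W=(PT_q-T_q)/c$ gives $\log Pe^W\le(3\omega+2\eta)/c$. By (8),
$$\mathbb E\max_q(P-\hat P)T_q\le3\omega+2\eta+cb=5\omega+2\eta+Mb.\tag{12}$$

*Step 4: conclusion.* Let $q^*$ attain $\mathrm{opt}$. Since $D_f\le D_g$ and $\hat D(\hat q)\le\hat D(q^*)$,
$$D_f(p\|\hat q)\le\hat D(q^*)+\{S(\hat q)-\hat D(\hat q)\}+(P-\hat P)T_{\hat q}.\tag{13}$$
Taking expectations and applying (9), (10) and (12) proves (6).

For Algorithm 1, Lemma 1 allows $\eta=\Omega_2(a)$. If $m\le k$, the last term of (6) is at most $6Ma=6\,\Omega_2(a)$. ∎

**Proof of Corollary 1.** Take $g=f$, $\eta=0$ and $M=1/2$. The square root of JS is a metric (Endres and Schindelin, 2003). Also $\mathrm{JS}(p\|p')\le\frac12\mathrm{KL}(p'\|p)$, because the midpoint minimizes $\frac12\mathrm{KL}(p\|\cdot)+\frac12\mathrm{KL}(p'\|\cdot)$. For $0<\lambda\le1/2$, it follows that
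$$\mathrm{JS}(p\|q)-\mathrm{JS}(p'\|q)\le2\sqrt{\mathrm{JS}(p\|q)\,\mathrm{JS}(p\|p')}\le\lambda\,\mathrm{JS}(p\|q)+\frac{\mathrm{KL}(p'\|p)}{2\lambda}.$$

Use this bound after integrating the first inequality in (11). The rest of Step 3 then gives
$$\mathbb E\max_q\{(P-\hat P)T_q-\lambda\,\mathrm{JS}(p\|q)\}\le b/\lambda.$$
Together with (9), (10) and (13), this bounds the expected excess by
$$2\lambda\,\mathrm{opt}+\frac{2b}\lambda+\frac{k+m}N+6\varepsilon.$$
With $\lambda=\min\{1/2,\sqrt{b/\mathrm{opt}}\}$, the first two terms sum to at most $4\sqrt{b\cdot\mathrm{opt}}+4b$. ∎

## C. A Construction for Lower Bounds

For bounded divergences, our constructions may use zero probabilities. The function $qf(p/q)$ extends continuously to $[0,1]^2$, with value $0$ at $q=0$. Mixing every distribution with a small uniform component therefore changes all divergences and sample laws by uniformly small amounts. So the lower bounds also hold over positive distributions.

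Fix $\xi$ with law $\nu$ and mean $t$, integers $L,K\ge2$, and numbers $w>0$ and $\rho\ge0$ such that $Lwt<1$ and $(L-1+\rho)w<1$. Let $\mu=\nu^{\otimes K}$. The sample space consists of the pairs $(i,z)\in[L]\times\mathrm{supp}(\mu)$ and one extra point $o$. For $l\in[L]$ and $j\in[K]$, define
$$\bar p(i,z)=wt\,\mu(z),\qquad 
p_{l,j}(i,z)=\begin{cases}wz_j\,\mu(z)&i=l,\\ wt\,\mu(z)&i\ne l,\end{cases}\qquad 
q_l(i,z)=\begin{cases}\rho w\,\mu(z)&i=l,\\ w\,\mu(z)&i\ne l.\end{cases}$$
Each distribution puts its remaining mass on $o$. Take $\mathcal P=\{p_{l,j}\}$ and $\mathcal Q=\{q_l\}$, and let
$$\Gamma=\mathrm{Gap}(\xi)-\rho\,\mathrm{Gap}(\xi/\rho).$$
The case $\rho=0$ is used only for bounded divergences, and then the second term is zero.

Let $W_{l,j}$ be the likelihood ratio of $p_{l,j}^N$ to $\bar p^N$. Under $p_{l,j}^N$, the variable $\log W_{l,j}$ has mean $Nw\,\mathrm{Ent}(\xi)$ and variance at most $Nw\,\mathbb E[\xi\log^2(\xi/t)]$.

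**Lemma 3.** Suppose that $\Gamma>0$. For every $\tau>0$, every learner has worst-case expected excess at least
$$w\Gamma\Big(1-\frac1L-\delta\Big),\qquad \delta=\frac12\sqrt{\tau/K}+p_{1,1}^N(W_{1,1}>\tau).$$
In particular, if $L=2$, $K=2^{k-1}$, $k\ge32$ and $Nw\,\mathrm{Ent}(\xi)\le k/16$, the excess is at least $w\Gamma/4$.

*Proof.* By symmetry, $D_f(\bar p\|q_{l'})$ does not depend on $l'$. Replacing $\bar p$ by $p_{l,j}$ adds $w\,\mathrm{Gap}(\xi)$ if $l'\ne l$, and $w\rho\,\mathrm{Gap}(\xi/\rho)$ if $l'=l$. So every answer other than $q_l$ costs $w\Gamma$.

Work under $\bar p^N$ and condition on the labels $i$ (or $o$) of all samples. The variables $W_{l,1},\dots,W_{l,K}$ are then i.i.d. with mean one. Split each as $W\mathbf 1\{W\le\tau\}+W\mathbf 1\{W>\tau\}$. The first part has conditional second moment at most $\tau$. The second has unconditional mean $p_{1,1}^N(W_{1,1}>\tau)$. Centering both parts conditionally gives
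$$\mathrm{TV}\Big(\frac1K\sum_jp_{l,j}^N,\ \bar p^N\Big)=\frac12\,\mathbb E\Big|\frac1K\sum_jW_{l,j}-1\Big|\le\delta.$$
For uniform $(l,j)$, any learner therefore returns $q_l$ with probability at most $1/L+\delta$.

For the last claim take $\tau=K/64$, so that $\log\tau\ge k/2$. Since $W(\log W)_-\le1$, the expectation of $(\log W_{1,1})_+$ under $p_{1,1}^N$ is at most $k/16+1$. Markov's inequality gives $\delta\le\frac1{16}+\frac18+\frac2k\le\frac14$. ∎

## D. Proof of Theorem 2

**Unbounded divergences.** Use three points and put $u=1/(6N)$. In each case below, $p_2$ and $q_2$ are obtained from $p_1$ and $q_1$ by swapping the first two points, and we let $s\downarrow0$.

- If $f(0)=\infty$, take $p_1=(s,u,1-s-u)$ and $q_1=(\frac14,\frac12,\frac14)$. Choosing the wrong index costs $\frac12f(2s)-\frac14f(4s)+O(1)\ge\frac14f(4s)+O(1)\to\infty$.
- If $f'(\infty)=\infty$, take $p_1=(2u,u,1-3u)$ and $q_1=(\frac12,s,\frac12-s)$. The cost is $sf(2u/s)-sf(u/s)+O(1)\ge uf'_+(u/s)+O(1)\to\infty$.

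With probability at least $1/2$, all samples equal the third point. Every learner thus errs with probability at least $1/4$ under $p_1$ or under $p_2$, and $R_f(N,1,1)=\infty$.

**Upper bound.** Let $D_f$ be bounded. For $m\le k$, apply Theorem 1 with $\bar\varepsilon=0$. For $m>k$, apply the upper bound in Appendix F.

**First-order lower bound.** Let $d=\min(m,k)$ and $b=d/N$. Fix $0\le t<r$, and put
$$\Delta=f(t)-f(r),\qquad w^{-1}=8\big(1+r+(r-t)^2/(br)\big).$$
For $\sigma\in\{\pm1\}^d$ and $i\in[d]$, define
$$p_\sigma(i,\sigma_i)=\frac{wr}d,\quad p_\sigma(i,-\sigma_i)=\frac{wt}d,\quad q_\sigma(i,\sigma_i)=\frac wd,\quad q_\sigma(i,-\sigma_i)=0,$$
with the remaining mass on one extra point. The excess of $q_{\sigma'}$ under $p_\sigma$ is $w\Delta/d$ times the Hamming distance between $\sigma$ and $\sigma'$.

For neighboring sign vectors,
$$\sum(\sqrt{p_\sigma}-\sqrt{p_{\sigma'}})^2=\frac{2w}d(\sqrt r-\sqrt t)^2\le\frac1{4N},$$
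so their $N$-fold products are within total variation $1/2$. Under a uniform $\sigma$, each coordinate is therefore misidentified with probability at least $1/4$. The excess is at least $w\Delta/4$. Taking the supremum over $t$ and $r$ gives
$$R_f(N,m,k)\ge\Omega_1(d/N)/32.\tag{14}$$

**Second-order lower bound.** Let $k\ge32$ and $a=k/N$. For any $\xi$ with $\mathrm{Gap}(\xi)>0$, apply the last claim of Lemma 3 with
$$\rho=0,\qquad w^{-1}=16\big(1+t+\mathrm{Ent}(\xi)/a\big).$$
Taking the supremum over $\xi$ gives $R_f\ge\Omega_2(k/N)/64$.

For $k<32$, we have $\Omega_2(k/N)\le64\,\Omega_1(1/N)$, so (14) suffices. Averaging the two lower bounds completes the proof. ∎

For the remark after Theorem 2, use the same construction with $a=\varepsilon$, $h=\bar p$ and any integer $k\ge\max(32,N\varepsilon)$. Then $\mathrm{KL}(p_{l,j}\|h)=w\,\mathrm{Ent}(\xi)\le\varepsilon/16$, and Lemma 3 applies as before.

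## E. Proof of Theorem 3

The upper bound is (6) with $g=f$, $M=M_f$ and $\eta=\varepsilon=0$.

For the lower bound, convexity is equivalent to Jensen's inequality, so $M_f=\sup\mathrm{Gap}(\xi)/\mathrm{Ent}(\xi)$ over nonconstant $\xi$. Fix $\gamma\in(0,1)$, a power of two $L\ge2$, and a nonconstant $\xi$ with $\mathrm{Gap}(\xi)\ge(1-\gamma)M_f\,\mathrm{Ent}(\xi)$. Apply Lemma 3 with
$$\rho=0,\qquad K=2^k/L,\qquad w=\frac{(1-\gamma)k\log2}{N\,\mathrm{Ent}(\xi)},\qquad\tau=2^{(1-\gamma/2)k}.$$
The construction is eventually admissible, because $w\to0$ and $m\to\infty$.

We have $\tau/K\to0$. The log-likelihood ratio has mean $(1-\gamma)k\log2$ and variance $O(k)$, so Chebyshev's inequality gives $\delta\to0$. Therefore
$$\liminf\frac{N\,R_f(N,m,k)}{M_f\,k\log2}\ge(1-\gamma)^2(1-1/L).$$
Let $\gamma\downarrow0$ and $L\to\infty$. ∎

## F. Proof of Theorem 4

Put $a=k/N$.

**Upper bound.** Let $\hat p$ maximize the likelihood over $\mathcal P$, and write $\mathcal A(h)=\int\sqrt{hp}$. Then
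$$\mathbb E\,\mathcal A(\hat p)^{-N}\le\mathbb E\sum_{h\in\mathcal P}\mathcal A(h)^{-N}\prod_i\sqrt{h(x_i)/p(x_i)}=|\mathcal P|.$$
Jensen's inequality gives $\mathbb E\int(\sqrt{\hat p}-\sqrt p)^2\le-2\,\mathbb E\log\mathcal A(\hat p)\le2a$. By the Hellinger form of (7),
$$\mathbb E\sup_q|D_f(\hat p\|q)-D_f(p\|q)|\le11\,\Omega_1(a).$$
The expected excess of the student is at most twice this.

**Lower bound.** For $k<32$, the claim follows from (14), since distillation is a learner and $\Omega_1(k/N)\le32\,\Omega_1(1/N)$.

Let $k\ge32$ and $K=2^k$. Fix $0\le t<r$ with $\Delta=f(t)-f(r)>0$, and put
$$w^{-1}=16\big(1+r+(r-t)^2/(ar)\big).$$
The sample space is the cube $\{t,r\}^K$, with uniform measure $\mu$, together with two points $o,o'$. Let $p_j(z)=wz_j\mu(z)$ on the cube, and put the remaining mass $u\ge1/2$ on $o$. Take $\mathcal P=\{p_j:j\in[K]\}$.

*The models.* With $p_j$ we pair two models, $q_j^t$ and $q_j^r$. On the cube they equal $w\mu(z)\mathbf 1\{z_j=t\}$ and $w\mu(z)\mathbf 1\{z_j=r\}$, respectively. Each has remaining mass $v=1-w/2$. Placing mass $y$ on $o$ and $v-y$ on $o'$ contributes
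$$\chi(y)=yf(u/y)+(v-y)f(0)$$
to the divergence from any mixture of the $p_i$. The function $\chi$ is continuous on $[0,v]$, and
$$\chi(0)-\chi(v)=v\big(f(0)-f(u/v)\big)\ge f(0)/4.$$
By (1), $w\Delta\le f(0)/16$. We may therefore give $q_j^t$ the value $y=v$, and give $q_j^r$ a value $y$ with $\chi(y)=\chi(v)+\frac38w\Delta$. Then
$$D_f(p_j\|q_j^t)-D_f(p_j\|q_j^r)=\tfrac12w\Delta-\tfrac38w\Delta=\tfrac18w\Delta.$$

*The teacher's preference.* Consider $\hat p=\sum_i\pi_ip_i$ with $\pi_j\le1/5$. On the cube,
$$\hat p/(w\mu)=\pi_jz_j+(1-\pi_j)\zeta.$$
Under $\mu$, the variable $\zeta\in[t,r]$ is independent of $z_j$ and symmetric about $(t+r)/2$. With $s=\pi_jt+(1-\pi_j)\zeta$ and $s'=s+\pi_j(r-t)$,
$$D_f(\hat p\|q_j^t)-D_f(\hat p\|q_j^r)=\tfrac w2\,\mathbb E_\mu[f(s)-f(s')]-\tfrac38w\Delta.$$

We always have $f(s)-f(s')\le\Delta$. With probability at least $1/2$, $\zeta\ge(t+r)/2$, and then $s'-t\ge(r-t)/2$. On that event, convexity gives
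$$f(s)-f(s')\le\Delta\,\frac{s'-s}{s'-t}\le2\pi_j\Delta.$$
The difference of divergences is thus at most $(\frac7{20}-\frac38)w\Delta<0$, and the student chooses the worse model $q_j^t$. The margin is uniform over such teachers, so it survives the perturbation to positive distributions.

*The weight on the true index.* Let $j$ be uniform, and let $\bar p$ equal $w\mu\cdot(t+r)/2$ on the cube and $u$ at $o$. Bounding KL by $\chi^2$ gives
$$N\,\mathrm{KL}(p_j\|\bar p)\le Nw\,\frac{(r-t)^2}{2r}\le\frac k{32}.$$
Fano's inequality, applied to an index drawn from $\pi$, gives
$$\mathbb E\pi_j\le\frac{k/32+\log2}{k\log2}<\frac1{10}.$$
Hence, for some $j$, we have $\pi_j\le1/5$ with probability at least $1/2$ under $p_j$. For $\mathcal Q=\{q_j^t,q_j^r\}$, the expected excess is at least $w\Delta/16$. Taking the supremum over $t$ and $r$ gives $R_f^{\rm dist}\ge\Omega_1(a)/256$. ∎

## G. Proof of Theorem 5

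For KL, let $q^*$ be the best model. The excess of maximum likelihood over $\mathcal Q$ is at most $\max_q(P-\hat P)\log(q^*/q)$. These functions take values in $[-\log A,\log A]$, so Hoeffding's maximal inequality bounds the expectation by $(\log A)\sqrt{2m/N}$.

Now suppose that $\mathrm{Gap}(\xi)=\rho\,\mathrm{Gap}(\xi/\rho)$ for every strictly positive $\xi$ and every $\rho>0$. Then $f(t)-\rho f(t/\rho)$ is affine in $t$ for each $\rho$. The measure $f''$ on $(0,\infty)$ is therefore invariant under dilations. By uniqueness of Haar measure it is a multiple of $dt/t$, so $D_f$ is a multiple of KL.

For any other $f$, there are thus a strictly positive $\xi$ and a number $\rho>0$ with $\Gamma\ne0$. Replacing $(\xi,\rho)$ by $(\xi/\rho,1/\rho)$ reverses the sign of $\Gamma$, so we may assume that $\Gamma>0$. Apply the last claim of Lemma 3 with
$$w=\frac{\min(1,k/N)}{16\,(1+\rho+t+\mathrm{Ent}(\xi))}.$$
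Every distribution gives $o$ mass at least $7/8$. Elsewhere, its ratio to $w\mu$ belongs to the finite set $\{1,\rho,t\}\cup\mathrm{supp}(\xi)$ of positive numbers. All density ratios are therefore bounded by a constant $A$ depending only on $f$. The excess is at least $w\Gamma/4=c\min(1,k/N)$. ∎
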